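# Minimum Pilot Sizes in Optimal Subsampling for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling probabilities for logistic regression are computed in practice from a pilot estimate. Existing analyses either assume very light-tailed covariates or modify the method. In this paper, we ask how large the pilot must be for the unmodified two-step algorithm to attain the optimal variance. We first give a necessary and sufficient condition, and characterize the rate of convergence, for all covariates with finite variance. The logistic model need not be correct. We then show that, for a second step of size $r$, optimality under a finite $k$th moment is guaranteed exactly when the pilot size is at least of order $r^{1/(k-1)}/\log^2 r$. For finite variance this is $r/\log^2 r$. For multivariate $t$ covariates we find the limit distributions at and below the threshold. The second step overcorrects the pilot, the usual standard errors miss this, and a pilot of fixed size gives only a logarithmic rate. Finally, a small change to the probabilities makes the algorithm optimal for every diverging pilot size.

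## 1 Introduction

Subsampling replaces a large data set by a small weighted part of it. For logistic regression, the best sampling probabilities favor observations with large residuals. The residuals come from a pilot fit, and the final estimator weights each draw by the reciprocal of its probability. An error in the pilot therefore enters the weights exponentially. Two examples motivate our question.

**Example 1.** *A test of robustness.* Wang, Zhu and Ma (2018), hereafter WZM, proved the optimality of their two-step algorithm for covariates whose moment generating function is finite everywhere. They also ran it on exponential and $t_3$ covariates, which violate this assumption. It still outperformed uniform subsampling, which suggests that the assumption might be only technical.

**Example 2.** *An irrelevant covariate with rare large values.* Let the response be a fair coin, and let an independent covariate occasionally take a large value $s$. A pilot of size $r_0$ gives a slope of order $r_0^{-1/2}$, say positive. If $s$ is about $r_0^{1/2}\log r$, the fitted probability of a one at these observations is about $1-1/r$. A second step of size $r$ then collects their zeros and misses their ones. The weighted score is unbiased only because of draws that almost never occur.

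For data $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,n$, logistic regression fits

$$p(x,\beta)=\frac{\exp(x^T\beta)}{1+\exp(x^T\beta)}$$

to $P(y=1\mid x)$. The aim of subsampling is to approximate the full data maximum likelihood estimator (MLE) $\hat\beta$. Under their tail assumption and $r_0=o(r^{1/2})$, WZM obtained the rate $r^{-1/2}$ even for fixed $r_0$, and the optimal variance whenever $r_0\to\infty$.

Later work has avoided extreme weights by changing the method. Ai et al. (2021) put a floor under the residuals. Yu et al. (2022) and Wang, Zou and Wang (2022) mix in uniform probabilities, as in the defensive sampling of Hesterberg (1995). A fixed floor or mixing weight generally sacrifices exact optimality. Fithian and Hastie (2014), Wang (2019) and Wang and Kim (2022) replace the weights by a likelihood correction, whose efficiency gain relies on the model. A recent preprint (arXiv:2612.11341) studies pooling and pilot size beyond first order. Our question is whether the first-order limit holds at all.

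Irregular behavior of inverse probability weighting is known for propensity scores (Khan and Tamer, 2010; Ma and Wang, 2020) and in importance sampling (Chatterjee and Diaconis, 2018). Cai and Rafi (2024) study the loss from small pilots in Neyman allocation. In our setting the ideal weighted scores are bounded, so all irregularity is created by the pilot. We know of no earlier necessary condition on its size for heavy-tailed covariates.

We make three contributions.

1. *An exact criterion.* One truncated exponential moment determines the rate of the two-step estimator and whether it is optimal. It gives the sharp pilot size for each moment class. It also shows that an arbitrarily slowly growing pilot suffices if and only if a weighted exponential moment is finite.
2. *The effect of an undersized pilot.* For $t_\nu$ covariates the threshold is $r^{1/\nu}/\log^2r$. Below it, the error is asymptotically an explicit function of the pilot error and is of larger order than under uniform subsampling.
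3. *An algorithm without a threshold.* Dividing each pilot linear predictor by $(1+\|x_i\|^2/r_0)^{1/2}$ gives the optimal variance under finite variance alone, for any $r_0\to\infty$. No vanishing uniform mixture has this property.

Section 2 states the criterion, and Section 3 derives pilot sizes from it. Section 4 treats undersized pilots, Section 5 gives the modified algorithm, and Section 6 lists open questions. Proofs are in the Supplementary Material.

## 2 Two-Step Algorithm and its Asymptotic Properties

We study the following algorithm of WZM.

> **Algorithm 1** (Two-step algorithm)
>
> **Step 1.** Draw $r_0$ observations uniformly with replacement. Let $\tilde\beta_0$ be their MLE, or $0$ if it does not exist. For a nonsingular matrix $L_n$ available at this stage, set
> $$\pi_i=\frac{|y_i-p(x_i,\tilde\beta_0)|\,\|L_nx_i\|}{\sum_{j=1}^n|y_j-p(x_j,\tilde\beta_0)|\,\|L_nx_j\|}.\tag{1}$$
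>
> **Step 2.** Draw $r$ observations with replacement using these probabilities. Let $\breve\beta$ maximize the log-likelihood of all $r_0+r$ draws, each weighted by the reciprocal of the probability with which it was drawn.

The choice $L_n=I$ gives the mVc probabilities of WZM. The inverse of an estimated information matrix gives their mMSE probabilities. Throughout, $d$ is fixed.

**Assumption 1.** The observations are independent copies of $(x,y)$, ${\rm E}\|x\|^2<\infty$, and ${\rm E}(xx^T)$ is positive definite. There is a $\beta_0$ with ${\rm E}[\{y-p(x,\beta_0)\}x]=0$.

**Assumption 2.** $r\to\infty$, $r/n\to0$ and $r_0/r\to0$, where $r_0$ is constant or tends to infinity. The matrix $L_n$ converges in probability to a nonsingular constant matrix $L$.

Assumption 1 allows a misspecified model. Write

$$q=|y-p(x,\beta_0)|,\qquad w=q(1-q),\qquad M={\rm E}(wxx^T).$$

The scaled pilot error $g_n=r_0^{1/2}(\tilde\beta_0-\beta_0)$ is $O_P(1)$. If $r_0\to\infty$, then in distribution

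$$g_n\to g\sim N\{0,\;M^{-1}{\rm E}(q^2xx^T)M^{-1}\}.\tag{2}$$

Thus uniform subsampling always has the square-root rate under Assumption 1.

We call $\breve\beta$ *optimal* if $r^{1/2}(\breve\beta-\hat\beta)\to N(0,V)$ in distribution, where

$$V=M^{-1}V_cM^{-1},\qquad V_c={\rm E}(q\|Lx\|)\;{\rm E}\Big(\frac{q\,xx^T}{\|Lx\|}\Big).$$

The last integrand is zero at $x=0$. This is the variance for the ideal probabilities. For $L=I$ it is the limit of $r$ times the variance in Theorem 6 of WZM.

A star marks a second-step draw, and ${\rm E}^*$ is expectation given the full data and Step 1. The weighted score of observation $i$ is

$$\xi_i=\frac{\{y_i-p(x_i,\beta_0)\}x_i}{n\pi_i},$$

with $\xi_i=0$ if $x_i=0$. Call the observation *near* if $\|x_i\|\le r_0^{1/4}$, and *far* otherwise. Put $\xi_i'=\xi_iI(\text{near})$ and $\xi_i''=\xi_iI(\text{far})$, and define

$$G_n=r^{-1/2}\sum_{j=1}^r(\xi_j'^*-{\rm E}^*\xi_1'^*),\qquad R_n=r^{-1/2}\sum_{j=1}^r(\xi_j''^*-{\rm E}^*\xi_1''^*).$$

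The first result says that the near observations produce the optimal normal law, and the far ones add an asymptotically independent error.

**Theorem 1.** *Under Assumptions 1 and 2, $\breve\beta-\hat\beta\to0$ in probability, $G_n=O_P(1)$, and*

$$r^{1/2}(\breve\beta-\hat\beta)=\{M^{-1}+o_P(1)\}(G_n+R_n)+o_P(1).\tag{3}$$

*If $r_0\to\infty$, then for all $u,v\in\mathbb R^d$,*

$${\rm E}^*e^{\mathrm i(u^TG_n+v^TR_n)}=e^{-u^TV_cu/2}\,{\rm E}^*e^{\mathrm iv^TR_n}+o_P(1).\tag{4}$$

*In this case $\breve\beta$ is optimal if and only if $R_n=o_P(1)$. The normal limit then also holds conditionally on the data and the pilot, in probability.*

The size of $R_n$ is governed by the function

$$J(\lambda,a)={\rm E}\Big[q\|x\|\min\big\{(1-q)(e^{\lambda\|x\|}-1),\;a\big\}\Big],\qquad \lambda,a>0.$$

The next theorem is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $r_0\to\infty$.*

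*(a) The estimator $\breve\beta$ is optimal if and only if*

$$J(cr_0^{-1/2},\,r^{1/2})\to0\quad\text{for every }c>0.$$

*(b) For any sequence $\epsilon_n\ge r^{-1/2}$, we have $\breve\beta-\hat\beta=O_P(\epsilon_n)$ if and only if*

$$J(cr_0^{-1/2},\,r\epsilon_n)=O(r\epsilon_n^2)\quad\text{for every }c>0.$$

**Remark.** The criterion involves neither $n$ nor $L$. If the model is correct, conditioning on $x$ shows that $J$ lies between one and two times ${\rm E}[w\|x\|\min\{e^{\lambda\|x\|}-1,a\}]$. Because of the factor $w$, large covariates matter mainly when they are close to the decision boundary.

**Remark.** The truncation at $a$ is essential. For a given pilot error $\delta$, the population variance of the weighted score is finite only if ${\rm E}\{w\|x\|e^{(2y-1)x^T\delta}\}<\infty$. For the $t$ covariates of Section 4, this fails for every $\delta$ not parallel to $\beta_0$. The estimator can nevertheless be optimal.

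## 3 Minimum Pilot Sizes

### 3.1 Covariates with finitely many moments

**Theorem 3.** *Let $k\ge2$, and let Assumption 2 hold with $r_0\to\infty$. Every distribution satisfying Assumption 1 and ${\rm E}\|x\|^k<\infty$ has*

$$\breve\beta-\hat\beta=O_P\big\{r^{-1/2}+(r_0^{1/2}\log r)^{1-k}\big\}.\tag{5}$$

*The estimator is optimal for all these distributions if and only if*

$$\liminf\ \frac{r_0\log^2r}{r^{1/(k-1)}}>0.\tag{6}$$

*If (6) fails, there is a correctly specified model with ${\rm E}\|x\|^k<\infty$ under which $r^{1/2}(\breve\beta-\hat\beta)$ is not bounded in probability.*

For $k=2$, a pilot of size $r/\log^2r$ always suffices, and no smaller order does. A vanishing fraction of the budget is therefore enough, but $r_0=r^\alpha$ is not, for any $\alpha<1$. Condition (6) is compatible with the restriction $r_0=o(r^{1/2})$ of WZM exactly when $k\ge3$.

### 3.2 Covariates for which any growing pilot suffices

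**Theorem 4.** *Fix a distribution satisfying Assumption 1. The estimator is optimal for all sequences satisfying Assumption 2 with $r_0\to\infty$ if and only if ${\rm E}(we^{\lambda\|x\|})<\infty$ for some $\lambda>0$.*

Thus an exponential moment is needed for the conclusion of WZM, but a single weighted moment of this kind is enough. In particular, the theorem covers the exponential covariates of Example 1.

## 4 Undersized Pilots

We now describe what happens when the criterion fails. Let the model be correct, with $d\ge2$ and $\beta_0\ne0$. Let $x$ have the multivariate $t$ distribution $t_\nu(0,\Sigma)$, with $\nu>2$ and $\Sigma$ positive definite.

Write $\|b\|_\Sigma=(b^T\Sigma b)^{1/2}$, and let $b^\perp$ be the component of $b$ orthogonal to $\beta_0$ in the corresponding inner product. By symmetry, $m={\rm E}\{w(x^Tb)^2\}$ is the same for all $b$ with $b=b^\perp$ and $\|b\|_\Sigma=1$. Define

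$$B(b)=\frac{\nu^{\nu/2}}{\pi m\|\beta_0\|_\Sigma}\,\|b^\perp\|_\Sigma^{\nu-1}\,b^\perp,$$

$$\Lambda_n=\log\max\big(r^{1/2},\,rr_0^{-\nu/2}\big),\qquad \epsilon_n=(r_0^{1/2}\Lambda_n)^{-\nu}.$$

The variance estimate of WZM is $\breve V=\breve M^{-1}\breve V_c\breve M^{-1}$. With sums over all $r_0+r$ draws and $\breve p_j=p(x_j,\breve\beta)$,

$$\breve M=\frac1{r_0+r}\sum_j\frac{\breve p_j(1-\breve p_j)x_jx_j^T}{n\pi_j},\qquad
\breve V_c=\frac1{(r_0+r)^2}\sum_j\frac{(y_j-\breve p_j)^2x_jx_j^T}{(n\pi_j)^2},$$

where $\pi_j=1/n$ for first-step draws.

**Theorem 5.** *In this model, let Assumption 2 hold.*

*(a) If $r^{1/2}\epsilon_n\to0$, or equivalently $r_0\log^2r/r^{1/\nu}\to\infty$, then $\breve\beta$ is optimal.*

*(b) If $r^{1/2}\epsilon_n\to\gamma\in(0,\infty)$, then $r^{1/2}(\breve\beta-\hat\beta)\to U-\gamma B(g)$ in distribution, where $U\sim N(0,V)$ and $g\sim N(0,M^{-1})$ are independent.*

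*(c) If $r^{1/2}\epsilon_n\to\infty$, then*

$$\epsilon_n^{-1}(\breve\beta-\hat\beta)=-B(g_n)+o_P(1),\qquad {\rm tr}(\breve V)=o_P(\epsilon_n^2).$$

The minus sign is the overcorrection described in Example 2. In case (c), the pilot determines the leading error, and the estimated standard errors are of smaller order. If also $r_0\to\infty$, the coverage of the Wald confidence ellipsoid tends to zero.

**Remark.** For fixed $r_0$, we have $\epsilon_n\asymp(\log r)^{-\nu}$. This rate is exact when $r_0>d$. Indeed, the pilot samples whose MLE exists and is not parallel to $\beta_0$ form a nonempty open set, which has positive probability. So the rate in Theorem 5 of WZM does not extend to their $t_3$ design. On the other hand, $r^{1/3}/\log^2r<1$ for $100\le r\le1000$. This is consistent with the good performance they observed with $r_0=200$.

## 5 Moderated Two-Step Algorithm

One might try to remove the threshold by using a uniform mixture whose weight tends to zero slowly. Under finite variance this does not work.

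**Theorem 6.** *Replace $\pi_i$ in (1) by $(1-\alpha_n)\pi_i+\alpha_n/n$, for a deterministic sequence $\alpha_n\to0$. Let Assumption 2 hold with $r_0\to\infty$ and $\liminf r_0\log^2r/r=0$. Then there is a correctly specified model satisfying Assumption 1 under which $r^{1/2}(\breve\beta-\hat\beta)$ is not bounded in probability.*

The difficulty is that (1) trusts the pilot at points where its linear predictor has a large standard error. That standard error is of order $\|x_i\|/r_0^{1/2}$, which suggests the following change.

> **Algorithm 2** (Moderated two-step algorithm)
>
> Run Algorithm 1 with
> $$\pi_i^{\rm mod}\propto\big|y_i-p(x_i,\tilde\beta_0/\sigma_i)\big|\,\|L_nx_i\|,\qquad \sigma_i=(1+\|x_i\|^2/r_0)^{1/2}.$$

The extra cost is $O(nd)$. The form of $\sigma_i$ is borrowed from the moderated predictions of MacKay (1992). Allowing for prediction uncertainty in a design is familiar in survey sampling (Isaki and Fuller, 1982).

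Our first result for Algorithm 2 holds for any data set with a full data MLE and for any pilot. Put $\hat q_i=|y_i-p(x_i,\hat\beta)|$ and $h_i=\|L_nx_i\|$. The trace criteria of WZM have the form $\mathcal V(\pi)=\sum_i\hat q_i^2h_i^2/\pi_i$, with minimum $(\sum_i\hat q_ih_i)^2$.

**Theorem 7.** *For every $i$ and every $\beta\in\mathbb R^d$,*

$$\frac{|y_i-p(x_i,\beta)|}{|y_i-p(x_i,\tilde\beta_0/\sigma_i)|}\le1+\exp\big(r_0^{1/2}\|\tilde\beta_0-\beta\|\big).\tag{7}$$

*With $\Delta=r_0^{1/2}\|\tilde\beta_0-\hat\beta\|$,*

$$\frac{\mathcal V(\pi^{\rm mod})}{\min_\pi\mathcal V(\pi)}\le1+6e^{3\Delta}\,\frac{\big(\sum_ih_i\big)\sum_ih_i\min(1,\|x_i\|^2/r_0)}{\big(\sum_i\hat q_ih_i\big)^2}.\tag{8}$$

Under Assumptions 1 and 2, the excess in (8) is $O_P(r_0^{-1/2})$. With a finite third moment it is $O_P(r_0^{-1})$.

**Theorem 8.** *Under Assumptions 1 and 2, Algorithm 2 satisfies $\breve\beta-\hat\beta=O_P(r^{-1/2})$, even for fixed $r_0$. If $r_0\to\infty$, however slowly, then $\breve\beta$ is optimal and $r\breve V\to V$ in probability.*

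## 6 Discussion

We have determined when the two-step algorithm attains the variance of the ideal probabilities. The required pilot ranges from any diverging size, under an exponential moment, to $r/\log^2r$ under finite variance. Moderating the pilot predictions removes the dependence on the tails. The thresholds are asymptotic, and we report no simulations. Two questions remain.

1. The factor $\log^2r$ comes from the exponential tail of the logistic link. A heuristic calculation suggests $r/\log r$ for the probit link under finite variance. We have not proved this.
2. We kept the dimension and the distribution fixed. With many covariates or rare events, the pilot's linear predictor can have large errors even under light tails. An analogue of Theorem 2 for these settings would be useful.

---

# Supplementary Material

## S.1 Proofs

Put $z=(2y-1)x$. Then $|y-p(x,\beta)|=q(z,\beta):=(1+e^{z^T\beta})^{-1}$, and the score of one observation is $q(z,\beta)z$. Write $q_i=q(z_i,\beta_0)$. We repeatedly use the identity

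$$\pi_i\xi_i=q_iz_i/n.\tag{S.1}$$

In particular, ${\rm E}^*\xi_1^*=O_P(n^{-1/2})$.

### S.1.1 Proof of Theorem 1

We begin with a linearization that applies to all the probabilities in the paper.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that the second-step probabilities are positive whenever $x_i\ne0$, and that for every $K>1$,*

$$\max\{(n\pi_i)^{-1}:K^{-1}\le\|x_i\|\le K\}=O_P(1).$$

*Then $\breve\beta$ exists with probability tending to one, $\breve\beta\to\beta_0$ and $\breve M\to M$ in probability, and (3) holds.*

*Proof.* Write $\mathbb P^*f=r^{-1}\sum_jf(z_j^*)/(n\pi_j^*)$. If $f$ is bounded and supported on an annulus $K^{-1}\le\|z\|\le K$, then $\mathbb P^*f$ has conditional mean $n^{-1}\sum_if(z_i)$ and conditional variance $O_P(r^{-1})$. For any $f$, we have ${\rm E}|\mathbb P^*f|\le{\rm E}|f(z)|$. Truncation therefore gives

$$\mathbb P^*f\to{\rm E}f(z)\ \text{ in probability, whenever }f(0)=0\text{ and }{\rm E}|f(z)|<\infty.\tag{S.2}$$

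Let $Q$ be the objective of Step 2 divided by $nr$. The first-step draws contribute $O_P(r_0^{1/2}/r)=o_P(r^{-1/2})$ to its gradient at $\beta_0$. They contribute $O_P(r_0/r)=o_P(1)$ to its Hessian, uniformly in $\beta$. By (S.2),

$$\dot Q(\beta_0)=r^{-1}\sum_j\xi_j^*+o_P(r^{-1/2})=o_P(1),\qquad-\ddot Q(\beta_0)=M+o_P(1).$$

For $b>0$, put $f_b(z)=\|z\|^2\min(1,b\|z\|)$. Then

$$\sup_{\|\beta-\beta_0\|\le b}\|\ddot Q(\beta)-\ddot Q(\beta_0)\|\le\mathbb P^*f_b+o_P(1)={\rm E}f_b(z)+o_P(1),$$

and ${\rm E}f_b(z)\to0$ as $b\to0$. Hence $-\ddot Q\ge M/2$ on a fixed ball around $\beta_0$ with probability tending to one. Since $Q$ is concave and $\dot Q(\beta_0)=o_P(1)$, its maximizer exists with probability tending to one and converges to $\beta_0$.

It follows that $\breve M\to M$. Integrating the Hessian along a segment gives $\breve\beta-\beta_0=\{M^{-1}+o_P(1)\}\dot Q(\beta_0)$. The same argument for the full data gives $\hat\beta-\beta_0=O_P(n^{-1/2})$. Finally, $r^{-1/2}\sum_j\xi_j^*=G_n+R_n+o_P(1)$ by (S.1), which proves (3). ∎

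When $r_0\to\infty$, this linearization and the Lindeberg theorem, applied to the first step, give (2). When $r_0$ is constant, the first-step indices are distinct with probability tending to one. On that event the pilot has a fixed distribution. So $g_n=O_P(1)$ in both cases.

We now prove Theorem 1. Put $\delta=\tilde\beta_0-\beta_0$, $\tilde q_i=q(z_i,\tilde\beta_0)$ and $\Psi_n=n^{-1}\sum_i\tilde q_i\|L_nx_i\|$. Direct calculation gives

$$\xi_i=\rho_i\,\frac{\Psi_nz_i}{\|L_nz_i\|},\qquad\rho_i=\frac{q_i}{\tilde q_i}=1+(1-q_i)(e^{z_i^T\delta}-1).\tag{S.3}$$

If $\|x_i\|\le K$, then $\tilde q_i\ge(1+e^{K\|\tilde\beta_0\|})^{-1}$. Hence $\Psi_n$ and $\Psi_n^{-1}$ are $O_P(1)$, and there is a $C_n=O_P(1)$ such that

$$C_n^{-1}\le\Psi_n\|z\|/\|L_nz\|\le C_n\quad\text{for all }z\ne0.\tag{S.4}$$

Thus Lemma 1 applies. For near observations, $|z_i^T\delta|\le r_0^{-1/4}\|g_n\|$. Therefore $\max_i\|\xi_i'\|=O_P(1)$ and $G_n=O_P(1)$.

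Suppose that $r_0\to\infty$. Then

$$\max_{\rm near}|\rho_i-1|=o_P(1),\qquad{\rm E}^*\|\xi_1''^*\|\le\omega_n:=\frac1n\sum_{\rm far}\|x_i\|=o_P(1).\tag{S.5}$$

Consequently $\Psi_n\to{\rm E}(q\|Lx\|)$ and ${\rm E}^*\xi_1'^*\to0$ in probability, and

$${\rm E}^*\{\xi_1'^*(\xi_1'^*)^T\}=\frac{\Psi_n}n\sum_{\rm near}\frac{q_i\rho_ix_ix_i^T}{\|L_nx_i\|}\to V_c.$$

The Lindeberg theorem gives the conditional limit $N(0,V_c)$ for $G_n$. Also, (S.4) now holds with a constant $C$ in place of $C_n$, with probability tending to one.

Let $\varphi_1={\rm E}^*\exp(\mathrm ir^{-1/2}u^T\xi_1'^*)$ and $\varphi_2={\rm E}^*\exp(\mathrm ir^{-1/2}v^T\xi_1''^*)$. At least one of $\xi_i'$ and $\xi_i''$ is zero. The joint characteristic function of one draw is therefore

$$\varphi_1+\varphi_2-1=\varphi_1\varphi_2-(\varphi_1-1)(\varphi_2-1).$$

Its $r$th power differs from $(\varphi_1\varphi_2)^r$ by at most

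$$r|\varphi_1-1||\varphi_2-1|\le\|u\|\|v\|\,{\rm E}^*\|\xi_1'^*\|\,\omega_n=o_P(1).$$

This proves (4).

If $\breve\beta$ is optimal, then $G_n+R_n\to N(0,V_c)$ by (3). Taking $v=u$ and expectations in (4) gives ${\rm E}e^{\mathrm iu^TR_n}\to1$ for all $u$, so $R_n=o_P(1)$. The converse and its conditional form follow from (3) and the conditional limit of $G_n$. ∎

### S.1.2 Proof of Theorem 2

The truncated moment in the next lemma is a classical measure of the size of a sum (Klass, 1980). We prove the two bounds that we need.

**Lemma 2.** *Let $\eta_1,\dots,\eta_r$ be independent copies of an integrable random vector $\eta$. Put $W=\sum_j(\eta_j-{\rm E}\eta)$ and $\kappa=r{\rm E}\min(\|\eta\|^2,\|\eta\|)$.*

*(a) ${\rm E}\|W\|\le\kappa^{1/2}+2\kappa$.*

*(b) Suppose that $\eta$ is real and nonnegative, $0<\gamma\le\min(1,\kappa/3)$, and $r({\rm E}\eta)^2\le\gamma/4$. Then*

$$P\{W\le-(\gamma\kappa/12)^{1/2}\}\ge\gamma^2/900.$$

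*Proof.* For (a), split $\eta$ at $\|\eta\|=1$. Bound the small part by its variance and the large part by the triangle inequality.

For (b), let $\phi(t)=e^{-t}-1+t$. For $t\ge0$, we have $\phi(t)\ge\min(t^2,t)/3$ and $\phi(2t)\le4\phi(t)$. The function $\Phi(s)=r{\rm E}\phi(s\eta)$ is continuous, vanishes at zero, and satisfies $\Phi(s)\ge s^2\kappa/3$ on $[0,1]$. Hence $\Phi(s)=\gamma$ for some $0<s\le(3\gamma/\kappa)^{1/2}\le1$.

Put $Y=e^{-sW}$ and $b={\rm E}(1-e^{-s\eta})$, so that $0\le b\le{\rm E}\eta\le1/2$. Then

$$\log{\rm E}Y=\Phi(s)+r\{\log(1-b)+b\}\ge\gamma-rb^2\ge3\gamma/4.$$

The same identity at $2s$ gives $\log{\rm E}Y^2\le\Phi(2s)\le4\gamma$. By the Paley–Zygmund inequality,

$$P(Y>e^{\gamma/2})\ge(e^{3\gamma/4}-e^{\gamma/2})^2e^{-4\gamma}\ge\frac{\gamma^2}{16e^4}\ge\frac{\gamma^2}{900}.$$

On this event, $W<-\gamma/(2s)\le-(\gamma\kappa/12)^{1/2}$. ∎

We now prove Theorem 2. For a sequence $a\ge r^{1/2}$, put

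$$W_n=r^{1/2}R_n/a,\qquad j_n(c)=(r/a^2)\,J(cr_0^{-1/2},a).$$

We show that $W_n=O_P(1)$ if and only if $j_n(c)=O(1)$ for all $c$, and that the same equivalence holds with $o$ in place of $O$. By Theorem 1, part (a) then follows with $a=r^{1/2}$, and part (b) with $a=r\epsilon_n$.

Fix $c$, put $\lambda=cr_0^{-1/2}$, and define

$$Y_i=q_i\|x_i\|\min\{(1-q_i)(e^{\lambda\|x_i\|}-1),a\}.$$

These variables are independent, do not involve the pilot, and have mean $J(\lambda,a)$.

*Sufficiency.* Apply Lemma 2(a) conditionally to $\eta=\xi_1''^*/a$. On the event $\|g_n\|\le c$, (S.1), (S.3) and (S.4) give

$$\kappa=\frac r{a^2n}\sum_{\rm far}q_i\|x_i\|\min(\|\xi_i\|,a)\le C_n\Big(\omega_n+\frac r{a^2n}\sum_iY_i\Big)=o_P(1)+O_P\{j_n(c)\}.$$

Since $g_n=O_P(1)$ and $c$ is arbitrary, both implications follow.

*Necessity.* Suppose that $j_n(c)\to j\in(0,\infty]$ along a subsequence. We show that $W_n$ is not $o_P(1)$, and that it is not $O_P(1)$ if $j=\infty$. The key fact is that all large weights lie on one side of the hyperplane orthogonal to the pilot error, so they cannot cancel.

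Cover $\mathbb R^d\setminus\{0\}$ by $N$ open cones, in each of which any two vectors make an angle less than $\pi/3$. Near observations contribute at most $(e^{cr_0^{-1/4}}-1){\rm E}\|x\|=o(1)$ to $J$. Along a further subsequence, one fixed cone $D$ therefore satisfies

$${\rm E}\{Y_1I(z_1\in D,\ \text{far})\}\ge J(\lambda,a)/N-o(1).$$

Since $Y_i\le a\|x_i\|$ and $r/(an^{1/2})\le(r/n)^{1/2}\to0$, Chebyshev's inequality gives

$$\frac r{a^2n}\sum_{{\rm far},\,z_i\in D}Y_i\ge\frac{j_n(c)}N-o_P(1).\tag{S.6}$$

Let $\mathcal B_n=\{g_n\in D,\ \|g_n\|>2c\}$. By (2), $\liminf P(\mathcal B_n)>0$. On $\mathcal B_n$, put $u=g_n/\|g_n\|$.

If $u^Tz_i<0$, then $\rho_i\le1$ by (S.3). Thus the negative part of $u^T\xi_1''^*$ is at most $C_n$, and its conditional second moment is at most $C_n\omega_n$. With $\eta_j=(u^T\xi_j''^*)_+/a$, we obtain

$$u^TW_n=\sum_{j=1}^r(\eta_j-{\rm E}^*\eta_1)+o_P(1),\qquad r({\rm E}^*\eta_1)^2\le\omega_n^2=o_P(1).\tag{S.7}$$

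For $z_i\in D$, we have $u^Tz_i\ge\|x_i\|/2$ and $z_i^T\delta\ge\lambda\|x_i\|$. When (S.4) holds with the constant $C$, it follows that

$$u^T\xi_i\ge\frac{\rho_i}{2C}\ge\frac{(1-q_i)(e^{\lambda\|x_i\|}-1)}{2C}.$$

By (S.1) and (S.6), the value of $\kappa$ for $\eta_1$ satisfies

$$\kappa=\frac r{a^2n}\sum_{\rm far}q_i(u^Tz_i)_+\min\{(u^T\xi_i)_+,a\}\ge\frac{j_n(c)}{5CN}\tag{S.8}$$

on $\mathcal B_n$, apart from an event of vanishing probability.

Apply Lemma 2(b) with $\gamma=\min\{1,j/(24CN)\}$. With probability bounded away from zero,

$$u^TW_n\le-\Big\{\frac{\gamma j_n(c)}{60CN}\Big\}^{1/2}+o_P(1).$$

This proves both claims. ∎

### S.1.3 Proof of Theorems 3 and 4

For $t\ge0$ and $a>1$,

$$\min(e^t-1,a)\le e^{k-1}t+a\,(t/\log a)^{k-1}I(t>1).$$

The first term covers $t\le k-1$. The second covers $k-1<t\le\log a$, because $e^t/t^{k-1}$ increases there, and it plainly covers the remaining values. Hence

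$$J(\lambda,a)\le e^{k-1}\lambda{\rm E}\|x\|^2+a\Big(\frac\lambda{\log a}\Big)^{k-1}{\rm E}\{\|x\|^kI(\|x\|>1/\lambda)\}.$$

Take $\lambda=cr_0^{-1/2}$, so that the last expectation tends to zero. If $\epsilon_n$ is the rate in (5) and $a=r\epsilon_n$, the bound is $O(r\epsilon_n^2)$. Theorem 2(b) gives (5). If (6) holds and $a=r^{1/2}$, the bound tends to zero. Theorem 2(a) gives optimality.

Suppose that (6) fails. Along a subsequence indexed by $l$,

$$s_l=r_0^{1/2}\log r\to\infty,\qquad\gamma_l=s_l^{k-1}/r^{1/2}\to0.$$

Put $\theta_l=\gamma_l^{1/2}$. Thin the subsequence so that $1<s_1<s_2<\cdots$ and $\sum_l\theta_l<1$. Let the first coordinate of $x$ equal $s_l$ with probability $\theta_ls_l^{-k}$, and equal $1$ otherwise. Let the other coordinates be independent random signs, and let $y$ be an independent fair coin.

This is a logistic model with $\beta_0=0$. It satisfies Assumption 1 and has a finite $k$th moment. For large $l$,

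$$J(r_0^{-1/2},r^{1/2})\ge\tfrac12\theta_ls_l^{1-k}\min\{(r-1)/2,\,r^{1/2}\}=\frac1{2\theta_l}\to\infty.$$

Theorem 2(b) completes the proof of Theorem 3.

For Theorem 4, note that $J(\lambda,a)$ increases to ${\rm E}\{w\|x\|(e^{\lambda\|x\|}-1)\}$ as $a\to\infty$. If the stated exponential moment is finite, this limit tends to zero as $\lambda\to0$, by dominated convergence. Theorem 2(a) then applies.

Otherwise the limit is infinite for every $\lambda>0$. For each $r_0$, choose $r\ge r_0^2$ with $J(r_0^{-1/2},r^{1/2})\ge r_0$, and take $n=r^2$. The criterion fails along this sequence. ∎

### S.1.4 Proof of Theorem 5

A linear change of coordinates, absorbed in $L_n$, reduces the proof to $\Sigma=I$ with $\beta_0$ along the first axis. Then $Mb^\perp=mb^\perp$ for every $b$. Define $T(s)={\rm E}\{q\|z\|I(\|z\|>s)\}$.

**Lemma 3.** *There are constants $K_0,K_1$ with the following properties. For all $s>0$, $T(s)\le K_0s^{-\nu}$. As $s\to\infty$, uniformly for $\|b\|\le c$,*

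$$s^\nu{\rm E}\{qzI(z^Tb>s)\}\to MB(b),\qquad s^\nu{\rm E}\{q\|z\|I(z^Tb>s)\}\to K_1\|b^\perp\|^\nu.$$

*If also $t\to\infty$, then ${\rm E}\{q\|z\|I(\|z\|>s,\ |z^T\beta_0|>t)\}=o(s^{-\nu})$.*

*Proof.* Conditioning on $x$ and using its symmetry gives ${\rm E}\{qF(z)\}=2{\rm E}\{wF(x)\}$. The factor $w$ depends only on the first coordinate, and its integral over that coordinate is $1/\|\beta_0\|$. The density $f$ of $x$ satisfies $f(x)\le c_d\|x\|^{-\nu-d}$, with asymptotic equality as $\|x\|\to\infty$.

Substitute $x=(t_1,sv)$ with $v\in\mathbb R^{d-1}$. Then

$$s^\nu{\rm E}\{qzI(z^Tb>s)\}=2\iint w(t_1)\,\frac xs\,I(x^Tb>s)\,s^{\nu+d}f(x)\,dt_1\,dv.$$

On $\|x\|>s/c$, which contains the domain of integration, the norm of the integrand is at most

$$c_d\,w(t_1)\max(\|v\|,1/c)^{1-\nu-d}.$$

This function is integrable. With $c=1$, it also proves the first and last assertions of the lemma.

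Apply dominated convergence along any convergent sequence of vectors $b$. This gives the locally uniform limit

$$\frac{2c_d}{\|\beta_0\|}\int v\,I(v^Tb^\perp>1)\,\|v\|^{-\nu-d}\,dv,$$

where $\mathbb R^{d-1}$ is identified with the orthogonal complement of $\beta_0$. By rotation and scaling, the limit is a constant times $\|b^\perp\|^{\nu-1}b^\perp$. The limit involving $K_1$ follows in the same way.

The component along $b^\perp$ of the expectation involves only two coordinates of $x$, whose law is bivariate $t_\nu$. We may therefore compute the constant with $d=2$. There $c_2=\nu^{1+\nu/2}/(2\pi)$, and the constant is

$$\frac{2c_2}{\nu\|\beta_0\|}=\frac{\nu^{\nu/2}}{\pi\|\beta_0\|}.\qquad∎$$

We also use a standard empirical process bound. For a fixed square-integrable function $F$,

$$\sup_H\Big|n^{-1}\sum_iF(z_i)I(z_i\in H)-{\rm E}\{F(z)I(z\in H)\}\Big|=O_P(n^{-1/2}),\tag{S.9}$$

where $H$ ranges over half-spaces (van der Vaart, 1998, Theorem 19.14 and Lemma 19.15). It lets us apply Lemma 3 to sample averages with $b$ depending on the pilot.

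Write $\Lambda=\Lambda_n$, $\epsilon=\epsilon_n$ and $\zeta=r^{-1/2}+\epsilon$. For large $n$, the definitions give

$$r\zeta\le2e^\Lambda,\qquad e^\Lambda\le\Lambda^\nu r\zeta.\tag{S.10}$$

Fix $c>0$ and $\tau\in(0,1/2)$, and work on the event $\|g_n\|\le c$. Divide the far observations into three sets:

- $A_1$ consists of those with $z_i^T\delta\le(1-\tau)\Lambda$;
- $A_3$ consists of those with $z_i^T\delta>(1+\tau)\Lambda$ and $z_i^T\beta_0\ge-\tau\Lambda/2$;
- $A_2$ consists of the rest.

For large $n$, every observation with $z_i^T\delta>(1-\tau)\Lambda$ is far. We have $r^{-1/2}R_n=U_1+U_2+U_3$, where

$$U_l=\frac1r\sum_j\xi_j^*I(\text{draw }j\text{ is in }A_l)-\frac1n\sum_{A_l}q_iz_i.$$

*The set $A_1$ has negligible variance.* Put $\lambda=cr_0^{-1/2}$. On $A_1$, we have $\rho_i\le\exp[\min\{\lambda\|x_i\|,(1-\tau)\Lambda\}]$. Thus ${\rm E}^*\{\|\xi_1^*\|^2I(A_1)\}$ is at most $C_n$ times a sample average whose mean is at most

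$$eT(r_0^{1/4})+\int_1^{(1-\tau)\Lambda}e^tT(t/\lambda)\,dt\le eT(r_0^{1/4})+K_0c^\nu\epsilon\Lambda^\nu e^{(1-\tau)\Lambda}=o(r\zeta^2).\tag{S.11}$$

The second term is handled by (S.10). For the first, either $r_0\to\infty$ and it tends to zero, or $r_0$ is fixed and $r\zeta^2\to\infty$. Hence $U_1=o_P(\zeta)$.

*The set $A_2$ has small mass.* Apply Lemma 3 and (S.9) with $s=r_0^{1/2}\Lambda$ and $b=g_n/(1\pm\tau)$. They give

$$\frac1n\sum_{A_2}q_i\|z_i\|\le K_1c^\nu\{(1-\tau)^{-\nu}-(1+\tau)^{-\nu}\}\epsilon+o_P(\zeta).\tag{S.12}$$

The last assertion of Lemma 3 handles the observations with $z_i^T\beta_0<-\tau\Lambda/2$. The quantity ${\rm E}^*\|U_2\|$ is at most twice the left side of (S.12).

*The set $A_3$ is not sampled.* In the same way, $n^{-1}\sum_{A_3}q_i\|z_i\|=O_P(\zeta)$ and

$$\frac1n\sum_{A_3}q_iz_i=(1+\tau)^{-\nu}\epsilon MB(g_n)+o_P(\zeta).$$

On $A_3$, we have $\rho_i\ge(1-q_i)e^{z_i^T\delta}\ge\frac12e^{(1+\tau/2)\Lambda}$. By (S.10), the conditional probability of any draw from $A_3$ is at most

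$$r\sum_{A_3}\pi_i\le\frac{rC_n}n\sum_{A_3}\frac{q_i\|z_i\|}{\rho_i}=O_P(e^{-\tau\Lambda/2})=o_P(1).$$

Therefore $U_3=-(1+\tau)^{-\nu}\epsilon MB(g_n)+o_P(\zeta)$.

Let $n\to\infty$, then $\tau\to0$, and then $c\to\infty$. Together with (3), the three estimates yield

$$\breve\beta-\hat\beta=r^{-1/2}M^{-1}G_n-\epsilon B(g_n)+o_P(\zeta).$$

In cases (a) and (b), necessarily $r_0\to\infty$, and $G_n$ is asymptotically independent of $g_n$ by (4). This proves (a), (b) and the first claim in (c).

It remains to bound $\breve V$ in case (c), where $\zeta\sim\epsilon$. Use the second moment bounds for the near observations and for $A_1$, the first moment bound (S.12) for $A_2$, and the absence of draws from $A_3$. Letting $\tau\to0$ gives

$$r^{-1}\Big(\sum_j\|\xi_j^*\|^2\Big)^{1/2}=o_P(\epsilon).$$

For $\|z\|\le1/\epsilon$, we have $q(z,\breve\beta)\le e^{\|\breve\beta-\beta_0\|/\epsilon}q(z,\beta_0)$, and the exponential factor is $O_P(1)$. For larger $z$, use $q\le1$. Hence

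$$\{{\rm tr}(\breve V_c)\}^{1/2}\le o_P(\epsilon)+\mathbb P^*\{\|z\|I(\|z\|>1/\epsilon)\}+O_P(r_0^{1/2}/r).$$

The middle term has mean $o(\epsilon)$ because ${\rm E}\|z\|^2<\infty$. The last term comes from the first step and is $o_P(\epsilon)$. Since $\breve M\to M$, the claim follows. ∎

### S.1.5 Proof of Theorem 6

Use the distribution constructed in Section S.1.3 with $k=2$, but now take $\theta_l=(\gamma_l+\alpha_l)^{1/2}$. Here $\alpha_l$ is the mixing weight along the subsequence, and $\gamma_l=s_l/r^{1/2}$.

Mixing multiplies each $\xi_i$ by a positive factor of at most $(1-\alpha_l)^{-1}$. So Lemma 1 applies, $G_n=O_P(1)$, and (S.7) remains valid with $a=r^{1/2}$.

Let $\mathcal B_n$ be the event that $\|g_n\|>2$ and $g_n$ makes an angle less than $\pi/6$ with the positive first axis. Its probability stays bounded away from zero. Consider the observations for which the first coordinate of $z_i$ is $s_l$. Since $n\theta_l/s_l^2\ge\theta_l/\gamma_l^2\to\infty$, their proportion in the data is $\{1+o_P(1)\}\theta_l/(2s_l^2)$.

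On $\mathcal B_n$ and for large $l$, each of them satisfies $u^Tz_i\ge\|z_i\|/2$ and $z_i^T\delta\ge\log r$. Thus $\tilde q_i\le1/r$. Apart from an event of vanishing probability,

$$u^T\xi_i\ge\frac{\|z_i\|/4}{C\|z_i\|/r+\alpha_l},\qquad\text{so}\qquad\min(u^T\xi_i,r^{1/2})\ge\frac{s_l}{8\theta_l^2}.$$

The equality in (S.8) now gives $\kappa\ge\{1+o_P(1)\}/(64\theta_l)\to\infty$. By Lemma 2(b) with $\gamma=1$, $R_n$ is not bounded in probability. The conclusion follows from (3). ∎

### S.1.6 Proof of Theorems 7 and 8

In this subsection, put $\tilde q_i=q(z_i,\tilde\beta_0/\sigma_i)$. Since $\sigma_i\ge1$ and $\|z_i\|/\sigma_i\le r_0^{1/2}$,

$$z_i^T\tilde\beta_0/\sigma_i\le(z_i^T\beta)_++r_0^{1/2}\|\tilde\beta_0-\beta\|.$$

Exponentiate, add one, and divide by $1+e^{z_i^T\beta}\ge e^{(z_i^T\beta)_+}$. This proves (7).

The function $F(t)=(1+e^t)^{-1/2}$ satisfies $|F'(t)|\le1$ and $|tF'(t)|\le1$. The second inequality gives $|F(t)-F(t/\sigma_i)|\le\log\sigma_i\le\|x_i\|/r_0^{1/2}$. The first then gives

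$$|\hat q_i^{1/2}-\tilde q_i^{1/2}|\le(1+\Delta)\min(1,\|x_i\|/r_0^{1/2}).$$

By (7), $\{1+(\hat q_i/\tilde q_i)^{1/2}\}^2\le6e^\Delta$. Hence

$$\frac{(\hat q_i-\tilde q_i)^2}{\tilde q_i}\le6e^{3\Delta}\min(1,\|x_i\|^2/r_0).$$

With $\hat H=\sum_i\hat q_ih_i$ and $\tilde H=\sum_i\tilde q_ih_i$, expanding the square gives

$$\mathcal V(\pi^{\rm mod})=\hat H^2-(\hat H-\tilde H)^2+\tilde H\sum_ih_i\frac{(\hat q_i-\tilde q_i)^2}{\tilde q_i}.$$

Since $\tilde H\le\sum_ih_i$, this proves (8).

For Theorem 8, define $\Psi_n$ and $\rho_i=q_i/\tilde q_i$ using the moderated residuals. The first identity in (S.3), the bound (S.4) and Lemma 1 hold as before. By (7),

$$\max_i\|\xi_i\|\le C_n(1+e^{\|g_n\|})=O_P(1).$$

Hence $G_n+R_n=O_P(1)$, which gives the rate $r^{-1/2}$.

Now let $r_0\to\infty$. For near observations,

$$|z_i^T\tilde\beta_0/\sigma_i-z_i^T\beta_0|\le\frac{\|x_i\|\|g_n\|}{r_0^{1/2}}+\frac{\|\beta_0\|\|x_i\|^3}{2r_0}=O_P(r_0^{-1/4}).$$

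Thus (S.5) holds, and $G_n$ has the conditional limit $N(0,V_c)$. Moreover, ${\rm E}^*\|R_n\|^2\le\omega_n\max_i\|\xi_i\|=o_P(1)$. This proves optimality.

Finally, put $\breve\xi_i=q(z_i,\breve\beta)z_i/(n\pi_i)$. By (7) with $\beta=\breve\beta$, these vectors are uniformly $O_P(1)$. They equal $\{1+o_P(1)\}\xi_i$ uniformly over near observations. The conditional probability of a far draw is at most $C_n\omega_n=o_P(1)$. Therefore

$$r^{-1}\sum_j\breve\xi_j^*(\breve\xi_j^*)^T\to V_c\quad\text{in probability}.$$

The first step contributes $O_P(r_0/r)$ to $r\breve V_c$. Since $\breve M\to M$, we conclude that $r\breve V\to V$. ∎
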